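# Rare events under misspecified volatility: a sharp power law and sensitivity bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the probability of a rare event can move when the volatilities and correlations of a diffusion model are misspecified. Consider two stationary, locally elliptic diffusions with the same invariant law and the same drift in divergence form, whose covariance matrices agree up to a factor $\lambda$. Their path laws are typically singular. Nevertheless we prove
$$\mathbb P(E)^{\lambda}\le \tilde{\mathbb P}(E)\le \mathbb P(E)^{1/\lambda}$$
for every corridor event $E$, that is, every event requiring the path to lie in given Borel sets at countably many given dates. The coefficients need only be measurable, and the bound is free of the dimension, the horizon and the number of dates. The exponent is optimal for every such pair of locally Lipschitz models. In the same setting we treat ruin probabilities, and we bound the relative sensitivity of a corridor probability $p$ by $\log(1/p)$ per unit relative change of covariance. For uniformly elliptic models started at a point, with a common bounded drift of divergence bounded below, the power law holds up to a logarithmic correction when the dates stay away from zero. For these models we deduce bounds for all discretely monitored events and, after a small enlargement, for all path events.

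**Key words:** Rare event, model misspecification, sensitivity analysis, singular measures, entropy, time reversal, Rényi divergence, ruin probability

**AMS subject classifications (2020):** 60J60, 60E15, 60F10, 35K10, 91G70

## 1 Introduction

Capital requirements and stress tests rest on very small probabilities, computed in models whose volatilities and correlations are known only approximately. Agarwal, De Marco, Gobet and Liu [ADGL17] stress how fragile such numbers are: the ratio of two Gaussian tails with different variances tends to zero or infinity. They therefore study the relative sensitivity $\partial_\theta\log\mathbb P(Z^\theta\in A)$. They write it as a conditional expectation of a Malliavin weight and estimate it by simulation, one event at a time.

This leaves open the question that motivates the computation: how wrong can a tail probability be when the volatility is wrong? For a Gaussian tail, a factor $\lambda$ in the variance raises the probability, roughly, to the power $1/\lambda$. One could fear much worse for a nonlinear system in high dimension, observed at many dates. In this paper we show that, for a large class of models and events, the Gaussian tail is already the worst case.

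### 1.1 Model Risk in the Tails

The question arises in several settings considered in [ADGL17].

- A hedge is designed under one volatility while the market follows another. We compare the tails of the hedging loss in Section 3.1.
- Default probabilities of large systems depend on correlations that are hard to estimate. This is the subject of Section 3.2.
- The volatility may be driven by a non-Markovian factor, such as a fractional Brownian motion. Section 3.3 treats an independent factor.

### 1.2 Comparison Methods in Literature

An error in the drift is controlled by Girsanov's theorem. More generally, bounds based on Rényi divergences are developed in [ACD15]. Dupuis, Katsoulakis, Pantazis and Rey-Bellet [DKPR20] use them to obtain sensitivity bounds that are uniform over events of a given probability. These bounds require a finite divergence or an exponentially integrable score. Neither is available on path space when the volatility changes, since the quadratic variation tells the two models apart.

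For changes of volatility, the classical comparison theorems [Haj85, EJS98] concern convex payoffs. Entropy and total variation estimates for marginal laws [BRS16] give errors that are large compared with the probability of a rare event. Birrell [Bir26] recently obtained sensitivity bounds by combining a pathwise coupling with Girsanov's theorem.

For terminal events, Aronson's Gaussian bounds [Aro68] give a power comparison. Its exponent depends on the dimension and the ellipticity, and it does not tend to $1$ as the two models merge. The exponent $\lambda$ does appear in asymptotic regimes, through distances in short time [HR03] and principal eigenvalues in long time; see also [Nor97].

The closest work concerns the Schrödinger problem. The entropic cost of a bridge splits into a kinetic term and a Fisher information term [CGP16, GLR17]. Conforti and Tamanini [CT21] differentiate this cost with respect to the horizon under a curvature condition. Their formula essentially contains the case of our Theorem 1 with two dates, a smooth reversible model and proportional covariance matrices. We have not found the general inequality in the literature.

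### 1.3 Our Contributions

Our main result is the power law for corridor events (Theorem 1). It holds for locally elliptic, measurable, time-dependent covariances and a common divergence-form drift whose divergence is bounded below. For stationary models it contains no constant, and for locally Lipschitz ones the worst distortion of log-probabilities *equals* the worst distortion of the covariance (Proposition 2). Theorem 3 gives a dimension-free bound for ruin events in these models, started from a bounded density.

Theorem 4 bounds relative sensitivities in the setting of Theorem 1. It also shows that a large deviation limit can be differentiated in a covariance parameter wherever the limit is differentiable. No uniqueness of the most likely path is needed.

Theorem 5 treats a deterministic starting point for uniformly elliptic models with bounded drift. The exponent is still $\lambda$, but the correction term depends on the dimension. This yields the optimal integrability of likelihood ratios of finite-dimensional laws (Corollary 6) and a bound for arbitrary path events (Corollary 7). Itô equations with Lipschitz volatility are covered by Corollary 8.

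The proof of Theorem 1 combines two classical ideas. Following Föllmer [Föl85], the entropy of a conditioned diffusion controls both its forward and its backward drift. Following Nash [Nas58], a positive solution is bounded below by averaging its logarithm against a weight. We take the solution from one model and use the conditioned law of the other model as the weight.

### 1.4 Organization

Section 2 states the results, Section 3 applies them, and Section 4 concludes. The proofs are in Appendix A.

## 2 Main Results

Let $\mathcal O\subset\mathbb R^d$ be open, let $\mu=e^{-U}\mathrm dx$, and let $\operatorname{div}_\mu$ be the divergence with respect to $\mu$. We compare two diffusions on $[0,T]$, with laws $\mathbb P,\tilde{\mathbb P}$ and generators
$$\mathcal L_t=\operatorname{div}_\mu(a_t\nabla)+b_t\cdot\nabla,\qquad \tilde{\mathcal L}_t=\operatorname{div}_\mu(\tilde a_t\nabla)+b_t\cdot\nabla .\tag{2.1}$$
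All coefficients are Borel functions. A tilde always refers to the second model.

**(H)** The matrices $a,\tilde a$ are symmetric positive definite. The functions $U,a,a^{-1},b$ are bounded on $[0,T]\times K$ for each compact $K\subset\mathcal O$. For some $\kappa\ge0$, we have $\operatorname{div}_\mu b\ge-\kappa$ in the sense of distributions. For some $\lambda\ge1$,
$$\lambda^{-1}a\le\tilde a\le\lambda a.\tag{2.2}$$

The processes are killed on leaving $\mathcal O$. Their transition operators are the increasing limits of the weak solution operators of the Dirichlet problems on domains $D\Subset\mathcal O$. If $a$ and $U$ are locally Lipschitz, the first process is the Itô diffusion with covariance $2a$ and drift $b+\operatorname{div}a-a\nabla U$. Two cases are of particular interest.

**Example 1** (Stationary models). *Assume (H), that $\mu$ is a probability measure, that $\operatorname{div}_\mu b=0$, and that neither process is killed. Then $\mu$ is invariant for both models. This includes any two non-explosive reversible models satisfying (H) with the same equilibrium law.*

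**Example 2** (Uniformly elliptic models). *Assume (H) with $\mathcal O=\mathbb R^d$ and $U=0$, and assume that for some $\Lambda\ge1$,*
$$\Lambda^{-1}I\le a,\tilde a\le\Lambda I,\qquad \sqrt T\,|b|\le\Lambda,\qquad\kappa T\le\Lambda .$$

**Definition 1.** *A corridor event is an event $E=\{X_t\in A_t\text{ for all }t\in S\}$, where the set of dates $S\subset[0,T]$ is countable and the sets $A_t$ are Borel. A ruin event is the complement of a corridor event.*

For continuous paths, staying in a closed set throughout $[0,T]$ is a corridor event, and entering an open set is a ruin event.

### 2.1 Power Law for Corridor and Ruin Events

Fix a corridor event $E$ and nonnegative, nonzero $f,g\in\mathbf L_2(\mu)$. With $g(X_T)=0$ on killed paths, set
$$m:=\int f(x)\,\mathbb E_x[\mathbf 1_E\,g(X_T)]\,\mu(\mathrm dx),\qquad \Gamma:=e^{\kappa T/2}\|f\|_2\|g\|_2,\qquad \mathcal R:=\log\frac{\Gamma}{m}.$$

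**Theorem 1.** *Under (H), we have $0\le\tilde{\mathcal R}\le\lambda\mathcal R$. In particular,*
$$\tilde m\ge m^\lambda\,\Gamma^{1-\lambda}.\tag{2.3}$$
*In Example 1 with $X_0\sim\mu$, every corridor event satisfies*
$$\mathbb P(E)^\lambda\le\tilde{\mathbb P}(E)\le\mathbb P(E)^{1/\lambda}.\tag{2.4}$$

Some restriction on the event is necessary, since the two laws may be singular. Within the class of corridor events, the exponent cannot be improved for any regular pair of models.

**Proposition 2.** *In Example 1 with $X_0\sim\mu$, suppose that $a,\tilde a,U$ are locally Lipschitz and that $\lambda$ is the smallest constant in (2.2). Then, over corridor events with $0<\mathbb P(E)<1$,*
$$\sup_E\frac{\log\tilde{\mathbb P}(E)}{\log\mathbb P(E)}=\lambda,\qquad \inf_E\frac{\log\tilde{\mathbb P}(E)}{\log\mathbb P(E)}=\frac1\lambda .$$

A ruin event is usually considered for a system that starts in a healthy state, so we now allow a non-equilibrium initial law.

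**Theorem 3.** *In Example 1, let $X_0$ have the same density $f\le F$ with respect to $\mu$ in both models, and set $\gamma=\sqrt{2eF}$. Every ruin event $H$ satisfies*
$$\gamma^{1-\lambda}\,\mathbb P(H)^\lambda\le\tilde{\mathbb P}(H)\le\gamma^{1-1/\lambda}\,\mathbb P(H)^{1/\lambda}.$$

### 2.2 Sensitivities

Let $(a,b,\mu)$ be as in (H), and let $\dot a$ be a Borel field of symmetric matrices with $-a\le\dot a\le a$. For $|\theta|<1$, write $m_\theta$ and $\mathcal R_\theta$ for the above quantities in the model with matrix $a+\theta\dot a$. The relative sensitivity is $\partial_\theta\log m_\theta=-\mathcal R'_\theta$.

**Theorem 4.** *Suppose $m_0>0$. Then $\theta\mapsto\mathcal R_\theta$ is real analytic on $(-1,1)$, and*
$$|\mathcal R_0'|\le\mathcal R_0,\qquad \mathcal R_\theta\le\mathcal R_0+\theta\mathcal R_0'+\frac{\theta^2}{1-|\theta|}\mathcal R_0 .\tag{2.5}$$
*Consider any sequence of such problems, indexed by $k$, and numbers $\ell_k>0$. If $\mathcal R^k_\theta/\ell_k\to I(\theta)<\infty$ for $\theta$ near $0$, and $I$ is differentiable at $0$, then*
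$$\ell_k^{-1}\,\partial_\theta\log m^k_\theta\big|_{\theta=0}\longrightarrow-I'(0).$$

For stationary models and $p_\theta=\mathbb P_\theta(E)$, the first inequality reads
$$\big|\partial_\theta\log p_\theta\big|_{\theta=0}\le\log(1/p_0).$$

### 2.3 Deterministic Starting Point and General Events

In this subsection we work in Example 2, and both models start at the same point. Constants $c,C>0$ depend only on $d$ and $\Lambda$. We write $n(E)=\log(1/\mathbb P(E))$.

**Theorem 5.** *Let $0<\tau\le T$, and let $E$ be a corridor event with dates in $[\tau,T]$ and $\mathbb P(E)>0$. Then*
$$\tilde n(E)\le\lambda\,n(E)+C(\lambda-1)\log\frac{(2+n(E))\,T}{\tau}.$$

**Remark 2.1.** Some dependence on $\tau$ is unavoidable. By the law of the iterated logarithm, a corridor event whose dates accumulate at $0$ can have positive probability for one Brownian variance and probability zero for a larger one.

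The next corollary supplies the finite Rényi divergence that the bounds of [ACD15, DKPR20] require.

**Corollary 6.** *Let $1<q<\lambda/(\lambda-1)$. There is a constant $C_q=C_q(d,\Lambda,\lambda)$ such that, for any dates $0<t_1<\dots<t_k\le T$, the laws $\nu,\tilde\nu$ of $(X_{t_1},\dots,X_{t_k})$ satisfy*
$$\int\Big(\frac{\mathrm d\tilde\nu}{\mathrm d\nu}\Big)^q\mathrm d\nu\le C_q^{\,k}.$$
*Hence $\tilde{\mathbb P}(E)\le C_q^{k/q}\,\mathbb P(E)^{1-1/q}$ for every event $E$ depending only on these dates.*

The range of $q$ is optimal. At $q=\lambda/(\lambda-1)$ the integral already diverges for two Brownian motions with $\tilde a=\lambda a$.

Finally, let $E^r$ denote the open $r$-neighbourhood of a set of paths $E$ in the uniform norm.

**Corollary 7.** *For every Borel set $E\subset C([0,T],\mathbb R^d)$ and every $0<r\le\sqrt T$,*
$$\sqrt{\tilde n(E^r)}\le\sqrt{\lambda\,n(E)}+C\sqrt T/r .$$

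## 3 Applications

### 3.1 Misspecified Local Volatility

Financial models are usually written in Itô form,
$$\mathrm dX_t=\beta(t,X_t)\,\mathrm dt+\sigma(t,X_t)\,\mathrm dW_t,\qquad X_0=x,\qquad a=\tfrac12\sigma\sigma^* .\tag{3.1}$$
Changing $\sigma$ then also changes the drift $b=\beta-\operatorname{div}a$ in (2.1). Some regularity is now indispensable: a driftless elliptic equation with merely continuous $\sigma$ can have a singular law at a given time [FK81]. Lipschitz continuity is enough.

**Corollary 8.** *Consider two models (3.1) satisfying (2.2) and $\Lambda^{-1}I\le a,\tilde a\le\Lambda I$. Let $L$ bound $|\beta|$, $|\tilde\beta|$ and the Lipschitz constants of $a,\tilde a$ in space.*

*(i) For corridor events with dates in $[\tau,T]$, and with $C=C(d,\Lambda)$,*
$$\sqrt{\tilde n(E)}\le\sqrt{\lambda n(E)}+C\big(L\sqrt T+\sqrt{\log(2T/\tau)}\big).$$
*Corollary 7 holds with $CL\sqrt T$ added to its right-hand side.*

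*(ii) For each $\lambda'>\lambda$ and each $k$, there is a constant $C'$ such that $\tilde{\mathbb P}(E)\le C'\,\mathbb P(E)^{1/\lambda'}$ for all events depending on $k$ dates.*

*(iii) Suppose moreover that $a$ is $C^2_b$ in space, that $\beta$ and $\dot a$ are $C_b^1$ in space, all uniformly in time, and that $-a\le\dot a\le a$. Let $p_\theta$ be the probability of a corridor event with dates in $[\tau,T]$, in the model with Itô drift $\beta$ and matrix $a+\theta\dot a$. If $p_0=e^{-n}>0$, then*
$$\limsup_{\theta\to0}\frac{|\log p_\theta-\log p_0|}{|\theta|}\le n+C''\big(\sqrt n+\log(2T/\tau)\big),$$
*where $C''$ depends neither on the event nor on $\tau$.*

The loss of a hedge rebalanced at finitely many dates, using the prices observed at those dates, falls under (ii). The constant does not depend on the strategy, the European payoff or the loss threshold. Part (iii) with $\tau=T$ applies to $\{X_T\in A\}$ for every Borel set $A$. It thus gives an a priori bound on the relative sensitivity computed in [ADGL17, Proposition 1].

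### 3.2 Default Probabilities in Large Systems

Let $X$ describe the reserves of $d$ institutions in a model of Example 1. Start it from $\mu$ conditioned on a healthy set of measure at least $1/2$, so that $F=2$. Suppose that a systemic default, modelled as entrance into an open set before $T$, has probability $10^{-6}$, and that the covariance is known up to a factor $\lambda=1.1$. By Theorem 3, the true probability lies between $2.2\times10^{-7}$ and $4\times10^{-6}$, whatever the number of institutions and the horizon.

The credit portfolio model of [ADGL17, Section 3.2] has $N$ log-asset values and a square-root volatility factor. It satisfies (H) on $\mathbb R^N\times(0,\infty)$ with $U=0$ and with $\kappa$ equal to the speed of mean reversion. Changing the asset correlation from $\rho$ to $\tilde\rho$ leaves $b$ unchanged. If both correlation matrices are invertible, a Schur complement gives (2.2), with $\lambda$ the largest of the ratios
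$$\frac{1-\tilde\rho}{1-\rho},\qquad\frac{1+(N-1)\tilde\rho-N(\rho^\sigma)^2}{1+(N-1)\rho-N(\rho^\sigma)^2}$$
and their inverses. Here $\rho^\sigma$ is the asset–volatility correlation. Theorem 1 therefore applies to square-integrable initial densities and terminal weights. This model is not stationary, and $\Gamma$ may grow with $N$.

### 3.3 Fractional Volatility Factors

Let $a,\tilde a,b$ also depend on an environment that is independent of the initial state and of the driving noise. Suppose that (H) holds almost surely with deterministic $\mu,\kappa,\lambda$. Apply (2.3) conditionally on the environment. Since $m\mapsto m^\lambda$ is convex, Jensen's inequality gives (2.3) for the averaged quantities. The environment need not be Markovian. For instance, this covers misspecified correlations between assets that share a fractional SABR volatility with zero leverage.

## 4 Conclusion

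For stationary diffusions with a given invariant law and divergence-form drift, a factor $\lambda$ in the covariance changes the logarithm of a corridor probability by at most the same factor. The exponent persists for ruin events and, under uniform ellipticity, for a deterministic starting point. Our method uses the Markov property of the perturbed component. It does not cover general path-dependent volatility or a misspecified Hurst exponent.

## References

[ACD15] R. Atar, K. Chowdhary, and P. Dupuis. Robust bounds on risk-sensitive functionals via Rényi divergence. *SIAM/ASA J. Uncertain. Quantif.*, 3:18–33, 2015.

[ADGL17] A. Agarwal, S. De Marco, E. Gobet, and G. Liu. Rare event simulation related to financial risks: efficient estimation and sensitivity analysis. Preprint, December 2017.

[Aro68] D.G. Aronson. Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa*, 22:607–694, 1968.

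[AS67] D.G. Aronson and J. Serrin. Local behavior of solutions of quasilinear parabolic equations. *Arch. Rational Mech. Anal.*, 25:81–122, 1967.

[Bir26] J. Birrell. Sensitivity of SDE solutions to perturbations of the diffusion and drift. arXiv:2606.06231, 2026.

[BRS16] V.I. Bogachev, M. Röckner, and S.V. Shaposhnikov. Distances between transition probabilities of diffusions and applications to nonlinear Fokker–Planck–Kolmogorov equations. *J. Funct. Anal.*, 271:1262–1300, 2016.

[CGP16] Y. Chen, T.T. Georgiou, and M. Pavon. On the relation between optimal transport and Schrödinger bridges: a stochastic control viewpoint. *J. Optim. Theory Appl.*, 169:671–691, 2016.

[CT21] G. Conforti and L. Tamanini. A formula for the time derivative of the entropic cost and applications. *J. Funct. Anal.*, 280, 2021. arXiv:1912.10555.

[DKPR20] P. Dupuis, M.A. Katsoulakis, Y. Pantazis, and L. Rey-Bellet. Sensitivity analysis for rare events based on Rényi divergence. *Ann. Appl. Probab.*, 30:1507–1533, 2020.

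[EJS98] N. El Karoui, M. Jeanblanc-Picqué, and S.E. Shreve. Robustness of the Black and Scholes formula. *Math. Finance*, 8:93–126, 1998.

[FK81] E.B. Fabes and C.E. Kenig. Examples of singular parabolic measures and singular transition probability densities. *Duke Math. J.*, 48:845–856, 1981.

[Föl85] H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Lecture Notes in Control and Inform. Sci.* 69, pages 156–163. Springer, 1985.

[FSY99] E.B. Fabes, M.V. Safonov, and Y. Yuan. Behavior near the boundary of positive solutions of second order parabolic equations II. *Trans. Amer. Math. Soc.*, 351:4947–4961, 1999.

[GLR17] I. Gentil, C. Léonard, and L. Ripani. About the analogy between optimal transport and minimal entropy. *Ann. Fac. Sci. Toulouse Math.*, 26, 2017.

[Haj85] B. Hajek. Mean stochastic comparison of diffusions. *Z. Wahrsch. Verw. Gebiete*, 68:315–329, 1985.

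[HR03] M. Hino and J.A. Ramírez. Small-time Gaussian behavior of symmetric diffusion semigroups. *Ann. Probab.*, 31:1254–1295, 2003.

[LM72] J.-L. Lions and E. Magenes. *Non-homogeneous boundary value problems and applications I*. Springer, 1972.

[Nas58] J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.*, 80:931–954, 1958.

[Nor97] J.R. Norris. Long-time behaviour of heat flow: global estimates and exact asymptotics. *Arch. Rational Mech. Anal.*, 140:161–195, 1997.

[Str88] D.W. Stroock. Diffusion semigroups corresponding to uniformly elliptic divergence form operators. In *Séminaire de Probabilités XXII*, pages 316–347. Springer, 1988.

## A Proofs

We write $|z|_a^2=z\cdot az$. Unless stated otherwise, $\int$ denotes integration against $\mu$, and $\iint$ integration against $\mathrm dt\,\mathrm d\mu$.

### A.1 Proof of Theorem 1

**Step 1: Reduction.** It suffices to prove $m\le\Gamma$ and (2.3) when $S$ is finite, $f$ and $g$ are bounded, and the processes are killed on leaving a smooth domain $D\Subset\mathcal O$. Indeed, truncation decreases the norms of $f$ and $g$, so we may keep the original $\Gamma$. We then remove the truncations by monotone convergence, and finally let the finite set of dates increase to $S$. We may assume $m>0$.

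Set
$$\mathcal E_t(\varphi,\psi)=\int_D\big(\nabla\varphi\cdot a_t\nabla\psi-\varphi\,b_t\cdot\nabla\psi\big).$$
Between dates, let $u$ and $v$ solve
$$\langle\partial_tu,\varphi\rangle=-\mathcal E_t(u,\varphi),\qquad\langle\partial_tv,\varphi\rangle=\mathcal E_t(\varphi,v),\qquad\varphi\in H^1_0(D).$$
At a date $t$, impose $u_{t+}=\mathbf 1_{A_t}u_{t-}$ and $v_{t-}=\mathbf 1_{A_t}v_{t+}$. The end conditions are $u_0=f$ and $v_T=g$, where the indices $0$ and $T$ mean $0-$ and $T+$. Define $\tilde v$ in the same way from $\tilde a$.

Between dates, these functions belong to $\mathbf L_2(H_0^1)\cap H^1(H^{-1})$ by the variational theory [LM72, Chapter 3]. They are nonnegative and bounded by the weak maximum principle. We have $\int u_tv_t=m$ for all $t$, and $\int f\tilde v_0=\tilde m$.

Mollification in time justifies the chain rule for smooth functions of $(u,v,\tilde v)$ whose first partial derivatives vanish on $\partial D$. For such a function $B(u,v)$, the mixed second derivatives cancel in $-\mathcal E(u,B_u)+\mathcal E(B_v,v)$. This leaves
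$$\frac{\mathrm d}{\mathrm dt}\int B(u,v)=\int\Big(B_{vv}|\nabla v|_a^2-B_{uu}|\nabla u|_a^2+b\cdot\nabla(uB_u-B)\Big).\tag{A.1}$$

Let $\rho=uv/m$, which is a probability density at each time. On $\{\rho>0\}$ put
$$\xi=\frac{\nabla v}{v},\qquad\eta=\frac{\nabla u}{u},\qquad Y=\xi-\eta,\qquad Z=\xi+\eta,$$
and set these fields to zero elsewhere. The gradient of a Sobolev function vanishes almost everywhere on its zero set. Hence $u\nabla v=m\rho\xi$ and $v\nabla u=m\rho\eta$ almost everywhere.

For $\varepsilon>0$ and $w\in\{u,v,\tilde v\}$, define
$$G_w(t)=\int\rho_t\log(w_t+\varepsilon).$$
These functions have no jump at a date $t$. Indeed, $\rho_{t-}=\rho_{t+}$ is supported in $A_t$, where $w_{t-}=w_{t+}$.

**Step 2: Energy of the conditioned process.** The function $\phi(y)=y\log(y+\varepsilon)$ satisfies $\phi''(y)\ge1/(y+\varepsilon)$ and $0\le y\phi'(y)-\phi(y)\le y$. Apply (A.1) to $u\phi(v)$ and to $v\phi(u)$. In the first case the drift term vanishes. In the second it equals $\int b\cdot\nabla\psi$, where $\psi\in H_0^1(D)$ and $0\le\psi\le uv$, so it is at most $\kappa m$. Therefore
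$$G_v'\ge\int\rho\,\frac{v}{v+\varepsilon}|\xi|_a^2,\qquad G_u'\le\kappa-\int\rho\,\frac{u}{u+\varepsilon}|\eta|_a^2 .\tag{A.2}$$
By Jensen's inequality,
$$(G_v-G_u)(T)\le\log\frac{\int g(g+\varepsilon)}{m},\qquad(G_u-G_v)(0)\le\log\frac{\int f(f+\varepsilon)}{m}.$$
Integrate $G_v'-G_u'$ and let $\varepsilon\downarrow0$. We obtain
$$\frac14\iint\rho\,\big(|Y|_a^2+|Z|_a^2\big)=\frac12\iint\rho\,\big(|\xi|_a^2+|\eta|_a^2\big)\le\mathcal R.\tag{A.3}$$
In particular $\mathcal R\ge0$. The same holds for $\tilde{\mathcal R}$, by symmetry.

**Step 3: Transfer to the second model.** Let $\ell=\log(\tilde v+\varepsilon)$ and $\zeta=\nabla\ell$. The chain rule gives
$$mG_{\tilde v}'=-\mathcal E(u,v\ell)+\mathcal E(u\ell,v)+\tilde{\mathcal E}\Big(\frac{uv}{\tilde v+\varepsilon},\tilde v\Big).$$
The first two terms add up to $m\int\rho\,(aY+b)\cdot\zeta$. The third equals $m\int\rho\,\big((\tilde aZ-b)\cdot\zeta-|\zeta|^2_{\tilde a}\big)$. The drift cancels, and maximizing over $\zeta$ yields
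$$G_{\tilde v}'\le\frac14\int\rho\,|aY+\tilde aZ|^2_{\tilde a^{-1}}=\frac14\int\rho\,\big(Y\cdot a\tilde a^{-1}aY+2Y\cdot aZ+Z\cdot\tilde aZ\big).\tag{A.4}$$
The right-hand side is integrable in time by (A.3) and (2.2).

We have $G_{\tilde v}(T)=G_v(T)$, and Jensen's inequality gives
$$(G_{\tilde v}-G_v)(0)\le\log\frac{\tilde m+\varepsilon\int f}{m}.$$
Subtract the first inequality of (A.2) from (A.4), integrate in time and let $\varepsilon\downarrow0$. Since $|\xi|_a^2=\frac14|Y+Z|_a^2$, the terms in $Y\cdot aZ$ cancel, and
$$\log\frac m{\tilde m}\le\frac14\iint\rho\,\Big(Y\cdot(a\tilde a^{-1}a-a)Y+Z\cdot(\tilde a-a)Z\Big).\tag{A.5}$$
By (2.2), both matrices in (A.5) are at most $(\lambda-1)a$. Thus (A.3) gives $\tilde{\mathcal R}-\mathcal R\le(\lambda-1)\mathcal R$, which is (2.3).

For (2.4), take $f=g=1$ and $\kappa=0$, and then exchange the two models. □

### A.2 Proof of Proposition 2

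By Theorem 1 the ratio lies in $[1/\lambda,\lambda]$. Fix $t_0<T$, $x_0\in\mathcal O$ and a unit vector $e$. Put $\mathsf a=e\cdot a(t_0,x_0)e$ and $h=\varepsilon^{3/2}$. Consider the corridor events
$$E_\varepsilon=\{|X_{t_0}-x_0|\le\varepsilon^2,\ \ |e\cdot(X_t-x_0)|\le\varepsilon\text{ on }[t_0,t_0+h]\},$$
$$F_\varepsilon=\{|X_{t_0}-x_0|\le\varepsilon^2,\ \ e\cdot(X_{t_0+h}-x_0)\ge\sqrt\varepsilon\}.$$
The condition at time $t_0$ contributes $O(\log(1/\varepsilon))$ to their log-probabilities.

Fix $\delta>0$ and a neighbourhood of $(t_0,x_0)$ on which $e\cdot ae\in[(1-\delta)\mathsf a,(1+\delta)\mathsf a]$. Given the condition at $t_0$, the process leaves this neighbourhood before $t_0+h$ with probability $O(e^{-c/h})$, which is negligible below. Otherwise, the Dambis–Dubins–Schwarz theorem gives
$$e\cdot(X_t-x_0)=B_{s(t)}+O(\varepsilon^{3/2}),\qquad s(t_0+h)\in J:=[2(1-\delta)\mathsf ah,\,2(1+\delta)\mathsf ah],$$
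where $B$ is a Brownian motion independent of $X_{t_0}$.

For $E_\varepsilon$, use $-\log\mathbb P(\sup_{[0,s]}|B|\le\varepsilon)\sim\pi^2s/(8\varepsilon^2)$ at both endpoints of $J$. For $F_\varepsilon$, bound $B_{s(t_0+h)}$ between $\inf_JB$ and $\sup_JB$ and use Gaussian tails. Letting $\varepsilon\to0$ and then $\delta\to0$, we get
$$-\sqrt\varepsilon\log\mathbb P(E_\varepsilon)\to\frac{\pi^2\mathsf a}4,\qquad-\sqrt\varepsilon\log\mathbb P(F_\varepsilon)\to\frac1{4\mathsf a}.$$
The same limits hold in the second model with $\tilde{\mathsf a}$. The ratios of log-probabilities therefore tend to $\tilde{\mathsf a}/\mathsf a$ and $\mathsf a/\tilde{\mathsf a}$. The supremum over $(t_0,x_0,e)$ of the larger of these two numbers is $\lambda$. □

### A.3 Proof of Theorem 3

Let $H=E^c$. As in Section A.1, we may take $S$ finite and work in a domain $D$, now counting an exit from $D$ as ruin. Keep $u$ as before. Let $1-v$ be the backward solution for $E$ with terminal value $1$. Thus $0\le v\le1$, $v=1$ outside $D$, $v_T=0$, and $v_{t-}=1$ on $A_t^c$ at each date. The ruin probability is $p=\int_{\mathcal O}fv_0$. Assuming $p>0$, we claim that
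$$\iint|\nabla u|_a|\nabla v|_a\le p\log(\gamma/p).\tag{A.6}$$
We apply (A.1) to three functions. In each case $B_u$, $B_v$ and $uB_u-B$ belong to $H_0^1(D)$, so the drift term vanishes.

- Take $B=vu\log(1+u/p)$. Then $B_{uu}\ge v/(u+p)$, the integral $\int B$ can only decrease at a date, and it vanishes at $T$. Since $p\le1\le F$,
$$\iint\frac{v|\nabla u|_a^2}{u+p}\le p\log\frac{2F}p .$$

- Take $B=uv\log\frac{v+\varepsilon}{1+\varepsilon}$. Its integral has no jumps, because $B=0$ where $v=1$, and it vanishes at $T$. Letting $\varepsilon\downarrow0$ and using Jensen's inequality,
$$\iint\frac{u|\nabla v|_a^2}{v}\le\int_{\mathcal O} fv_0\log\frac1{v_0}\le p\log\frac1p .$$

- Take $B=\int_v^1\log\frac{1+\varepsilon}{y+\varepsilon}\,\mathrm dy$. Then $0\le B\le1$, $B_{vv}=1/(v+\varepsilon)$, and $\int B$ can only increase at a date. Hence
$$\iint\frac{|\nabla v|_a^2}{v}\le1 .$$

By the Cauchy–Schwarz inequality with weight $v/(u+p)$, the left-hand side of (A.6) is at most $p\sqrt{\log(2F/p)\log(e/p)}$. This is at most $p\log(\gamma/p)$, as claimed.

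Join the two models by
$$a_\theta=a^{1/2}(a^{-1/2}\tilde aa^{-1/2})^\theta a^{1/2},\qquad0\le\theta\le1,$$
so that $\pm\partial_\theta a_\theta\le(\log\lambda)a_\theta$. The function $t\mapsto\int u^\theta(v^{\theta'}-v^\theta)$ has no jumps. Differentiating it gives
$$p_{\theta'}-p_\theta=-\iint\nabla u^\theta\cdot(a_{\theta'}-a_\theta)\nabla v^{\theta'}.$$
By the standard energy estimate, $\nabla v^{\theta'}\to\nabla v^\theta$ in $\mathbf L_2$ as $\theta'\to\theta$. Thus (A.6) yields $|p'_\theta|\le(\log\lambda)\,p_\theta\log(\gamma/p_\theta)$ as long as $p_\theta>0$. Gronwall's lemma gives $\log(\gamma/p_1)\le\lambda\log(\gamma/p_0)$. This is the lower bound, and exchanging the models gives the upper bound. □

### A.4 Proof of Theorem 4

Work first in the reduced setting of Section A.1, with $a_\theta=a+\theta\dot a$. For complex $|\theta|<1$ and complex $w\in H_0^1(D)$,
$$\operatorname{Re}\mathcal E^\theta_t(\bar w,w)\ge(1-|\theta|)\int\nabla\bar w\cdot a\nabla w-\frac\kappa2\|w\|_2^2 .$$
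The backward problem is therefore uniquely solvable, and its operator depends affinely on $\theta$. Hence $m_\theta$ is holomorphic in the unit disc, and the energy estimate gives $|m_\theta|\le\Gamma$.

For real $\theta$,
$$aa_\theta^{-1}a-a=-\theta\dot a+\theta^2\dot aa_\theta^{-1}\dot a\le-\theta\dot a+\frac{\theta^2}{1-|\theta|}a .$$
By (A.5) and (A.3),
$$\mathcal R_\theta\le\mathcal R_0+\theta\mathcal S+\frac{\theta^2}{1-|\theta|}\mathcal R_0,\qquad\mathcal S:=\frac14\iint\rho\,(Z\cdot\dot aZ-Y\cdot\dot aY),$$
and $|\mathcal S|\le\mathcal R_0$. Since this holds for both signs of $\theta$, we have $\mathcal S=\mathcal R'_0$. This proves (2.5) in the reduced setting.

By Vitali's theorem, each limit in Step 1 of Section A.1 is locally uniform in the disc. The limit $m_\theta$ is thus holomorphic and the derivatives converge. It is positive for real $\theta$ by Theorem 1. Analyticity of $\mathcal R_\theta$ and (2.5) follow in general.

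For the last assertion, (2.5) gives
$$I(\theta)-I(0)-\frac{\theta^2}{1-|\theta|}I(0)\le\liminf_{k}\ \theta\,\frac{(\mathcal R^k)'_0}{\ell_k}.$$
Divide by $|\theta|$ and let $\theta$ tend to $0$ from each side. □

### A.5 Proof of Theorem 5

By scaling and translation, take $T=1$ and start at the origin. We may assume $\lambda\le\Lambda^2$, since (2.2) always holds with that constant. Let $Q_r=[0,r^2]\times\{|z|\le r\}$. We use the following classical facts for the models of Example 2 [Nas58, AS67, Aro68, Str88].

**(F1)** The process is a continuous strong Markov process from every starting point. Its transition density over a time $h$ is positive and at most $Ch^{-d/2}e^{-c|z-y|^2/h}$. The probability of moving a distance $r$ within a time $h$ is at most $Ce^{-cr^2/h}$.

**(F2)** Let $w\ge0$ be a bounded weak solution of the backward equation on $[0,\tau)\times\mathbb R^d$. Then $w$ is continuous, and
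$$w(t,z)\le w(0,0)\,e^{C(1+|z|^2/t)}\qquad\text{for }0<t\le\tau/2.$$

**(F3)** There is $\alpha=\alpha(d,\Lambda)\in(0,1)$ such that, for the same $w$, for $r^2\le\tau/2$ and for $(t,z)\in Q_r$,
$$|w(t,z)-w(0,0)|\le C\Big(\frac{\sqrt t+|z|}r\Big)^\alpha\sup_{Q_r}w .$$

Write $p=e^{-n}=\mathbb P(E)$ and $\tilde p=e^{-\tilde n}=\tilde{\mathbb P}(E)$. For $t<\tau$ let $w(t,z)=\tilde{\mathbb P}_{t,z}(E)$, so that $w(0,0)=\tilde p$. For $0<s<\tau$ put
$$p(s)=\mathbb E[w(s,X_s)].$$
This is the probability of $E$ when $a$ is used before time $s$ and $\tilde a$ afterwards.

**Step 1: Changing the model after time $s$.** Let $p_k=\mathbb P(E,\ k-1\le|X_1|<k)$ and $\pi_k=p_k/p$. Apply Theorem 1 on $[s,1]$, taking for $f$ the density of $X_s$ and for $g$ the indicator of the $k$-th annulus. By (F1), the corresponding constant satisfies $\Gamma_k\le C(k^2/s)^{d/4}$. Summing over $k$ and using Jensen's inequality,
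$$p(s)\ge\sum_kp_k\Big(\frac{p_k}{\Gamma_k}\Big)^{\lambda-1}\ge p^\lambda\exp\Big(-(\lambda-1)\sum_k\pi_k\log\frac{\Gamma_k}{\pi_k}\Big).$$
Since $\sum_k1/(2k^2)\le1$, we have $\sum\pi_k\log(1/\pi_k)\le\sum\pi_k\log(2k^2)$. Also, (F1) gives $\sum\pi_ke^{ck^2}\le C/p$, so $\sum\pi_kk^2\le C(1+n)$. Consequently
$$\log\frac1{p(s)}\le\lambda n+C(\lambda-1)\log\frac{2+n}s .\tag{A.7}$$
In particular $p(s)>0$, and positivity of the transition densities gives $\tilde p>0$.

**Step 2: A scale on which $w$ is at most $C\tilde p$.** We show that there is $r$ with
$$c\sqrt\tau\,(2+\tilde n)^{-C}\le r\le\sqrt\tau/2,\qquad\sup_{Q_r}w\le C\tilde p.\tag{A.8}$$
The comparison of successive scales used here is borrowed from proofs of backward Harnack inequalities [FSY99].

Let $K(r)=\log(\sup_{Q_r}w/\tilde p)\in[0,\tilde n]$. Fix $r\le\sqrt\tau/4$ and set $\Delta=K(2r)-K(r)$. Let $(t,z)\in Q_r$ attain the maximum $M$ of $w$ on $Q_r$. Choose $h=c_1r^2/(1+\Delta)$, with $c_1\le1$ so small that the exit bound in (F1) is at most $e^{-\Delta}/2$.

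Start the second process at $(t,z)$. Stop it at time $t+h$, or earlier if it moves a distance $r$. It stays in $Q_{2r}$, where $w\le e^\Delta M$. Optional stopping gives
$$M\le\sup_{|z'|\le2r}w(t+h,z')+M/2 .$$
By (F2), $M\le2\tilde p\,e^{C(1+4r^2/h)}$. Thus $K(r)\le C_0(1+\Delta)$, that is,
$$K(r)\le\vartheta\,\big(1+K(2r)\big),\qquad\vartheta=\frac{C_0}{1+C_0}<1.$$
Iterating, $K(2^{-j}\sqrt\tau/2)\le C_0+\vartheta^j\tilde n$. Taking $j$ of order $\log(2+\tilde n)$ proves (A.8).

**Step 3: Changing the model near time $0$.** Theorem 1 and the inequality $\log y\le\sqrt y$ imply
$$|m-\tilde m|\le(\lambda-1)\,\bar m\log(\Gamma/\bar m)\le(\lambda-1)\sqrt{\Gamma\bar m},\qquad\bar m=\max(m,\tilde m).\tag{A.9}$$
Let $s\le r^2$, let $f$ be the density of $X_{s/2}$ under $\mathbb P$, and let $\psi=w(s,\cdot)-\tilde p$. The transition operators of both models preserve constants, so
$$p(s/2)-p(s)=\int f\,(\tilde P_{s/2,s}-P_{s/2,s})\psi .$$
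Split $\psi$ into its positive and negative parts on the annuli $(k-1)\sqrt s\le|z|<k\sqrt s$. For such a piece $g$, (F1) gives $\bar m\le Ce^{-ck^2}\|g\|_\infty$ and $\Gamma\le Ck^{d/2}\|g\|_\infty$. If $k\sqrt s\le r$, then $\|g\|_\infty\le C\tilde p\,(k\sqrt s/r)^\alpha$ by (F3) and (A.8). Otherwise $\|g\|_\infty\le1$. Summing (A.9) over the pieces,
$$|p(s/2)-p(s)|\le C(\lambda-1)\Big(\tilde p\,(s/r^2)^{\alpha/2}+e^{-c_2r^2/s}\Big),$$
where we may take $c_2\le1$.

Put $s_j=2^{-j}c_2r^2/(1+\tilde n)$, so that $e^{-c_2r^2/s_j}\le\tilde p\,e^{-2^j}$. By continuity, $p(s_j)\to\tilde p$. Summing over $j\ge0$ gives
$$p(s_0)\le\big(1+C(\lambda-1)\big)\tilde p .$$

**Step 4: Conclusion.** Combining this with (A.7) and (A.8), we find
$$\tilde n\le\lambda n+C(\lambda-1)\Big(\log\frac{2+n}\tau+\log(2+\tilde n)\Big).$$
Since $\lambda\le\Lambda^2$ and $\tilde n<\infty$, it follows that $\tilde n\le C(1+n+\log(1/\tau))$. Hence $\log(2+\tilde n)\le C\log((2+n)/\tau)$, and the theorem follows. □

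### A.6 Proof of Corollaries 6, 7 and 8

#### A.6.1 Proof of Corollary 6

Consider one transition, from any point at time $t_{i-1}$ to time $t_i$, with $t_0=0$. Let $\mathsf L$ be the ratio of the second transition density to the first. Choose $\lambda'>\lambda$ with $q-1<1/(\lambda'-1)$.

Apply Theorem 5 on this interval, with the models exchanged and $\tau$ equal to its length. Absorbing the logarithm into the exponent gives $\mathbb P(A)\ge c'\,\tilde{\mathbb P}(A)^{\lambda'}$ for every terminal event $A$. For $A=\{\mathsf L>y\}$ we also have $\mathbb P(A)\le\tilde{\mathbb P}(A)/y$. Hence
$$\tilde{\mathbb P}(\mathsf L>y)\le(c'y)^{-1/(\lambda'-1)}.$$
It follows that $\mathbb E[\mathsf L^q]=\tilde{\mathbb E}[\mathsf L^{q-1}]\le C_q$, uniformly in the starting point and the interval. The Markov property gives the bound $C_q^k$, and Hölder's inequality gives the last assertion. □

#### A.6.2 Proof of Corollary 7

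Again take $T=1$, $X_0=0$ and $\lambda\le\Lambda^2$. Let $p=e^{-n}=\mathbb P(E)>0$ and $\varrho=r/8$. Let $k$ be the smallest power of two above $C_1(r^{-2}+\sqrt n/r)$, and put $\tau=c_3r^2/(n+k)$. The constant $C_1$ will be chosen large, and then $c_3$ small. We cover most of $E$ by few tubes.

Call a dyadic interval *bad* if the path oscillates by more than $\varrho$ on it. By (F1), an interval of length $2^{-i}/k$ is bad with conditional probability at most $Ce^{-c2^ikr^2}$, given the past. Let $N_i=\lceil k2^{-i/2}\rceil$. For $C_1$ large, the probability that at least $N_i$ intervals of this length are bad is at most
$$\big(eC\,2^{3i/2}e^{-c2^ikr^2}\big)^{N_i}\le\exp\big(-\tfrac c2\,2^{i/2}k^2r^2\big).$$
Since $k^2r^2\ge C_1^2(1+n)$, the sum over $i\ge0$ is at most $p/4$. For $c_3$ small, we also have $\mathbb P(\sup_{[0,\tau]}|X|>\varrho)\le p/4$. Removing these exceptional events from $E$ leaves a set $E'$ with $\mathbb P(E')\ge p/2$.

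A path in $E'$ has at most $k+\sum_ik2^{-i/2}\le5k$ bad intervals. The parent of a bad interval is bad. Hence the maximal good intervals partition $[0,1]$ and form the leaves of a binary tree with at most $5k$ internal nodes. There are at most $e^{Ck}$ such trees.

For each leaf $J$, choose $y_J\in(\varrho/\sqrt d)\mathbb Z^d$ within $\varrho$ of the path at the left endpoint of $J$. The first point is within $\varrho$ of the origin, and consecutive points are within $3\varrho$ of each other. There are thus at most $e^{Ck}$ choices. Therefore $E'$ is covered by $e^{Ck}$ tubes of the form
$$\mathcal T=\{|X_t-y_J|\le2\varrho\ \text{ for all leaves }J\text{ and all }t\in J\}.$$
One of these tubes contains a path $\omega\in E'$ and satisfies $n(\mathcal T)\le n+Ck$.

Let $\mathcal T_\tau$ be the corridor event that keeps only the constraints of this tube at rational times $t\ge\tau$. Since $k\ge\max(r^{-2},\sqrt n)$, Theorem 5 gives
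$$\tilde n(\mathcal T_\tau)\le\lambda n+Ck+C\log(1/c_3).$$
On the other hand, $\tilde{\mathbb P}(\sup_{[0,\tau]}|X|>\varrho)\le Ce^{-c(n+k)/c_3}$. For $c_3$ small, this is at most $\tilde{\mathbb P}(\mathcal T_\tau)/2$. Every other path of $\mathcal T_\tau$ is within $4\varrho<r$ of $\omega$. Thus
$$\tilde n(E^r)\le\lambda n+C(\sqrt n/r+r^{-2})\le\big(\sqrt{\lambda n}+C'/r\big)^2 .\qquad\square$$

#### A.6.3 Proof of Corollary 8

We recall the usual consequence of Girsanov's theorem. Suppose that two Itô diffusions have the same matrix $a$, and that their drifts differ by a field $\delta$ with $|\delta|_{a^{-1}}\le M$. For $q>1$, the $q$-th moment of their likelihood ratio is at most $e^{q(q-1)M^2T/4}$. By Hölder's inequality, the values $n,n'$ of $\log(1/\text{probability})$ of any event in the two models satisfy
$$n'\ge(1-1/q)\,n-(q-1)M^2T/4.$$
Optimizing over $q$ and using symmetry gives
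$$|\sqrt{n'}-\sqrt n|\le M\sqrt T/2 .\tag{A.10}$$

The two models (3.1) differ from those generated by $\operatorname{div}(a\nabla)$ and $\operatorname{div}(\tilde a\nabla)$ by drifts bounded by $CL$. The latter pair belongs to Example 2 with $b=0$. Apply Theorem 5, Corollary 7 or Corollary 6 to this pair, and then apply (A.10) on each side. For (i), use $\log(2+n)\le1+\sqrt n$. For (ii), choose $q$ with $1/\lambda'<1-1/q<1/\lambda$ and absorb the terms of order $\sqrt n$.

For (iii), the field $b=\beta-\operatorname{div}a$ is bounded and has bounded divergence. Let $n'_\theta$ be the value of $\log(1/\text{probability})$ for the generator $\operatorname{div}((a+\theta\dot a)\nabla)+b\cdot\nabla$. Enlarge $\Lambda$ if necessary, and apply Theorem 5 in both directions with $\lambda=1/(1-|\theta|)$. This gives
$$|n'_\theta-n|\le(|\theta|+o(\theta))\Big(n+C\log\frac{(2+n)T}\tau\Big).$$
The Itô model differs from this one by the drift $-\theta\operatorname{div}\dot a$. By (A.10), this changes $n'_\theta$ by $O(|\theta|\sqrt{n'_\theta}+\theta^2)$. Divide by $|\theta|$ and let $\theta\to0$. □
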